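\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\CM}{\mathcal{C}_M}

\title{\LARGE \bf Beyond the Riccati-Like Identity:\\ Bregman Divergence Control with Nearly Smooth Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex penalties are a standard way to ask for structured solutions, but in stochastic control they rarely leave a solvable problem. Hassibi, Hajar and Ghane found an exception. For even Bregman divergence costs and symmetric noise, the optimal controller is explicit and stabilizing if a Riccati-like identity ties the state cost to the control cost. We solve this identity and show that it is narrow. It excludes the elastic-net state cost on underactuated plants, and on exponentially unstable single-input plants it puts a sharp bound on the condition number of the control cost. We then replace it by an inequality. Let the plant be stabilizable and the noise i.i.d.\ and symmetric with finite variance. Let the two even convex costs be chosen independently and be nearly smooth (for example, smooth plus Lipschitz), with a strictly convex state cost. If they are not smooth, let the noise have a nondegenerate Gaussian component. One Lyapunov equation then gives an explicit controller that is exactly optimal once a smooth convex correction is added to the state cost. If the state cost is strongly convex, a recursion removes the correction at an explicit geometric rate, and the optimal loop forgets its initial state at the same rate in mean square.
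\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) lets the designer weigh states and inputs independently, on any stabilizable plant. A single matrix equation then delivers both the controller and its stability certificate. One would like the same for penalties that promote sparsity or enforce input limits.

Hassibi, Hajar and Ghane \cite{hhg} took a step in this direction by building the cost from the Bregman divergences of two convex functions $q$ and $r$. Their main theorem gives an explicit, optimal and stabilizing nonlinear feedback whenever $q$, $r$ and a matrix $M$ satisfy a Riccati-like identity. Given $M$, either cost determines the other. State-cost design for underactuated plants is deferred there, and the stability calculation concerns the noise-free loop. A recent extension to tracking \cite{track} also links the two costs. In the $H_\infty$ theory of \cite{hinf} both can be chosen, and the disturbance penalty absorbs the mismatch, but no expectation has to be computed in that setting.

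General results on average-cost problems give solutions of the Bellman equation, and convergence of value iteration, under equicontinuity or ergodicity hypotheses \cite{fl,ab}. They do not supply an explicit controller or a rate computed from the plant matrices. Geometric estimates are known for total-cost problems \cite{lr}, and for smooth costs with predicted disturbances \cite{lin}. Here the noise is persistent and unpredictable, and the costs may have kinks.

Our contributions are the following. Throughout, the costs are even and convex, $q$ is strictly convex, and the noise is i.i.d.\ and symmetric with finite variance.

\textbf{Riccati-Like Inequality:} Theorem~\ref{thm:main} relaxes the identity to an inequality whose slack is a smooth convex correction to $q$. The theorem of \cite{hhg} is a special case with zero slack. The system matrix may be singular, and stability is proved for the noisy loop.

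\textbf{Independent Choice of Costs:} Theorem~\ref{thm:design} solves the inequality by one Lyapunov equation, for every stabilizable plant and every pair of nearly smooth costs. Kinks are allowed when the noise has a nondegenerate Gaussian component.

\textbf{Removal of the Correction:} If $q$ is also strongly convex, the Riccati-like operator contracts a Bregman divergence between gradients. Theorem~\ref{thm:exact} thereby solves the problem for the unmodified pair $(q,r)$, with explicit geometric error bounds. This solution is a limit of a recursion, not a finite formula.

\textbf{Exact Reach of the Identity:} Theorem~\ref{thm:reach} lists all solutions of the identity when the input matrix has full column rank, which answers the underactuated design question of \cite{hhg}. It also gives a sharp threshold for exponentially unstable single-input plants.

Several ideas are borrowed. Moving a Bellman residual into the state cost is the device of inverse optimality \cite{kalman,ms}, and one-step lookahead with a quadratic function is common in approximate dynamic programming \cite{yb}. What we add is that the residual can be made convex, so that the problem stays within the Bregman framework. The stability proof follows the value-loss method of growth theory \cite{bm}. Smoothing by noise is the principle of dither \cite{zs}, and near smoothness is akin to the inexact smoothness of \cite{dgn}. Theorem~\ref{thm:reach} builds on Moreau's decomposition \cite{moreau}, and its threshold involves a quantity familiar from networked control \cite{em,schenato}.

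\section{Preliminaries}

\subsection{Notations}
We write $\|x\|_M^2=x^\top Mx$ and denote the Fenchel conjugate of $f$ by $f^*$. For real-valued functions, $f\preceq g$ means that $g-f$ is convex. For $M\succ0$, let $\CM$ be the set of even convex $g:\R^n\to\R$ with $g(0)=0$ and $g\preceq\|\cdot\|_M^2$. An even convex function that vanishes at $0$ is nonnegative. If a finite even convex $f$ is not differentiable, $\nabla f$ is a fixed odd measurable selection of $\partial f$, such as the subgradient of least norm. Selections are added when functions are added.

\subsection{Bregman Divergence and Jensen Gap}
For convex $f$, set
\begin{align*}
D_f(x,y)&=f(x)-f(y)-\nabla f(y)^\top(x-y),\\
J_f(x,y)&=\tfrac12f(x)+\tfrac12f(y)-f\bigl(\tfrac{x+y}2\bigr).
\end{align*}
For $f=\|\cdot\|_M^2$ these equal $\|x-y\|_M^2$ and $\frac14\|x-y\|_M^2$. The following facts are standard \cite[Prop.~12.60]{rw}. The gradient bound is a rearrangement of co-coercivity.

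\begin{lemma}\label{lem:basic}
Let $M\succ0$.
\begin{itemize}
\item Each $g\in\CM$ is differentiable, $D_g(x,y)\le\|x-y\|_M^2$, and $\|\nabla g(z)-Mz\|_{M^{-1}}\le\|z\|_M$.
\item For closed proper convex $f$, the function $f-\|\cdot\|_M^2$ is convex if and only if $f^*\preceq\frac14\|\cdot\|_{M^{-1}}^2$.
\end{itemize}
\end{lemma}

We call a finite convex $f$ \emph{nearly smooth} if there are $L,b\ge0$ with
\[
J_f(x+h,x-h)\le L\|h\|^2+b\qquad\text{for all }x,h.
\]
Functions with Lipschitz gradient have $b=0$. Adding a $c$-Lipschitz convex function adds at most $c\|h\|\le\|h\|^2+c^2/4$. The class therefore contains all norms, the elastic net and the Huber loss.

\subsection{The Bregman Controller}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=z_k+w_k,\qquad z_k=Ax_k+Bu_k,
\end{equation}
with $x_k\in\R^n$ and $u_k\in\R^m$. Theorem~1 of \cite{hhg} assumes that $A$ is invertible, $B$ has full rank, the noise is symmetric, and $q,r$ are even and strictly convex. It further assumes that, for some $M\succ0$ and $p=q+\|\cdot\|_M^2$,
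\begin{equation}\label{eq:identity}
p^*(\xi)+r^*(B^\top\xi)=\tfrac14\xi^\top AM^{-1}A^\top\xi\qquad\forall\xi.
\end{equation}
It concludes that $u_k=\nabla r^*(-2B^\top A^{-\top}Mx_k)$ is stabilizing and solves Problem~\ref{pb} below.

\section{The Riccati-Like Inequality and the Bregman Controller}

\subsection{Problem Statement}
Fix $x_0$. A control is admissible if $u_k$ is $\mathcal F_k$-measurable, where $(\mathcal F_k)$ is a filtration such that $x_k$ is $\mathcal F_k$-measurable and $w_k$ is independent of $\mathcal F_k$.

\begin{problem}\label{pb}
Given $(q,r)$, find an admissible control minimizing
\[
\limsup_{N\to\infty}\frac1N\,\E\sum_{k=0}^{N-1}\bigl[D_q(z_k,-w_k)+D_r(u_k,0)\bigr].
\]
\end{problem}

\subsection{Assumptions}
\begin{assumption}\label{as:cost}
The function $q:\R^n\to\R$ is strictly convex, and $r:\R^m\to[0,\infty]$ is closed and convex. Both are even and vanish at $0$. Either $r$ is strictly convex on its domain or $B$ has full column rank.
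\end{assumption}

\begin{assumption}\label{as:noise}
The $w_k$ are independent copies of a symmetric vector $w$ with finite covariance $W$, and $d_q:=\E D_q(0,w)<\infty$.
\end{assumption}

We take $\nabla r(0)=0$, so $D_r(u,0)=r(u)$. Since
\[
D_q(0,w)=q^*(\nabla q(w))\ge\|\nabla q(w)\|-\max_{\|z\|\le1}q(z),
\]
the vector $\nabla q(w)$ is integrable, and by symmetry its mean is zero. As in \cite{hhg}, it follows that
\begin{equation}\label{eq:reduce}
\E[D_q(z_k,-w_k)\mid\mathcal F_k]=q(z_k)+d_q.
\end{equation}

\subsection{The Riccati-Like Operator}
For $g\in\CM$, put $p=q+g$ and
\begin{equation}\label{eq:V}
V_g(x)=\min_u\,\bigl[r(u)+p(Ax+Bu)\bigr].
\end{equation}
By Assumption~\ref{as:cost}, the objective is closed, strictly convex and level bounded in $u$. Its unique minimizer $\kappa_g(x)$ is the \emph{Bregman controller} associated with $g$. The function $V_g$ is finite, convex and even, with $V_g(0)=0$. The map $\kappa_g$ is locally bounded with closed graph, hence continuous. When the expectations are finite, define
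\[
\Ric g(z)=\E V_g(z+w)-\lambda_g,\qquad\lambda_g=\E V_g(w).
\]
This function is also convex, even and zero at $0$. The \emph{Riccati-like inequality} requires that these expectations be finite and that
\begin{equation}\label{eq:ineq}
\Ric g\preceq g.
\end{equation}

\subsection{The Infinite Horizon Problem}
Suppose that \eqref{eq:ineq} holds and that $p$ is strongly convex. Write $V=V_g$ and $\lambda=\lambda_g$. The slack $s=g-\Ric g$ lies in $\CM$, because $s$ and $\Ric g$ are both convex. Hence $\tilde q=q+s$ satisfies Assumptions~\ref{as:cost} and~\ref{as:noise}. By \eqref{eq:reduce}, Problem~\ref{pb} for $(\tilde q,r)$ amounts to minimizing the average of $c_k=\tilde q(z_k)+r(u_k)$. Since $p=\tilde q+\Ric g$,
\begin{equation}\label{eq:bell}
V(x_k)\le c_k+\Ric g(z_k),
\end{equation}
with equality if $u_k=\kappa_g(x_k)$.

\textbf{Cost of the Controller:} We have $\E V(x_{k+1})=\E\Ric g(z_k)+\lambda$. Under $\kappa_g$, summation gives
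\begin{equation}\label{eq:upper}
\sum_{k<N}\E c_k\le V(x_0)+N\lambda.
\end{equation}

\textbf{Cost of Any Other Control:} A competing control need not satisfy $\E V(x_N)=o(N)$, so we truncate $V$ with $\phi(t)=Tt/(T+t)$, $t\geq0$. We claim that for each $\epsilon>0$ there is $T>0$ such that, for all $z$,
\begin{equation}\label{eq:trunc}
\E\phi(V(z+w))\ge\phi(\Ric g(z))+\lambda-\epsilon(1+\tilde q(z)).
\end{equation}
Let $a=\Ric g(z)$ and $X=V(z+w)-a$, so that $\E X=\lambda$. Then $\phi(a+X)=\phi(a)+\phi'(a)X-\rho$, where
\[
\rho=\frac{T^2X^2}{(T+a)^2(T+a+X)}\le\min\Bigl\{|X|,\frac{X^2}{T+a}\Bigr\}.
\]
Below, $C$ denotes constants independent of $z,w,T$. Jensen's inequality gives $0\le V\le\|\cdot\|_M^2+\lambda$, so the subgradients of $V$ grow at most linearly. Therefore
\[
|X|\le C(1+\|z\|)(1+\|w\|)+C\|w\|^2,
\]
and
\[
\E\rho\le C\,\frac{1+\|z\|^2}{T+a}+C\,\E\min\Bigl\{\|w\|^2,\frac{\|w\|^4}T\Bigr\}.
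\]
The last term is $o(1)$ as $T\to\infty$, by dominated convergence. Strong convexity of $p$ gives $\|z\|^2\le C(\tilde q(z)+a)$, and $1-\phi'(a)\le2a/(T+a)$. Thus
\begin{multline*}
\phi(a)+\lambda-\E\phi(V(z+w))\\
\le\frac{Ca}{T+a}+\frac CT(1+\tilde q(z))+o(1).
\end{multline*}
The first term on the right is at most $C$. Since $\tilde q(z)\to\infty$ as $\|z\|\to\infty$, it is at most $\epsilon\tilde q(z)/2$ outside a compact set independent of $T$. On that set it tends to zero uniformly. This proves \eqref{eq:trunc}.

As $\phi$ is increasing and $1$-Lipschitz, \eqref{eq:bell} and \eqref{eq:trunc} give
\[
\E\phi(V(x_k))+\lambda-\epsilon\le(1+\epsilon)\E c_k+\E\phi(V(x_{k+1})).
\]
Sum over $k$, use $0\le\phi\le T$, and let $N\to\infty$ and then $\epsilon\to0$. Every admissible control thus has $\liminf_N\frac1N\sum_{k<N}\E c_k\ge\lambda$.

\textbf{Form of the Controller:} Let $\eta\in\partial V(x)$ and $u=\kappa_g(x)$. Then $(x,u)$ minimizes
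\begin{equation}\label{eq:joint}
(x',u')\mapsto r(u')+p(Ax'+Bu')-\eta^\top x'.
\end{equation}
If $A$ is invertible, comparison with $(x-A^{-1}Bv,u+v)$ for all $v$ shows that $-B^\top A^{-\top}\eta\in\partial r(u)$. For strictly convex $r$ this reads
\begin{equation}\label{eq:law}
\kappa_g(x)=\nabla r^*\bigl(-B^\top A^{-\top}\nabla V_g(x)\bigr).
\end{equation}

\textbf{Stability via the Jensen Gap:} Drive two closed loops from $x_0$ and $x_0'$ with the same noise. Using the average of their inputs at the average of their states in \eqref{eq:V} gives $J_V(x_k,x_k')\ge J_p(z_k,z_k')$. Hence
\begin{align}
\E[J_p(z_{k+1},z_{k+1}')\mid\mathcal F_k]&\le J_{\Ric g}(z_k,z_k')\nonumber\\
&\le J_g(z_k,z_k').\label{eq:super}
\end{align}
Since $J_p=J_q+J_g$, the process $J_g(z_k,z_k')$ is a nonnegative supermartingale and $\sum_kJ_q(z_k,z_k')$ is finite almost surely. So $J_p(z_k,z_k')$ converges almost surely, and $z_k-z_k'$ is bounded by strong convexity. By \eqref{eq:upper} and Fatou's lemma, $z_k$ almost surely has a bounded subsequence. The pair then has a limit point $(z,z')$ with $J_q(z,z')=0$, which forces $z=z'$. The limit of $J_p(z_k,z_k')$ is therefore zero, and $x_{k+1}-x_{k+1}'=z_k-z_k'\to0$.

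Finally, suppose $q\succeq\theta\|\cdot\|_M^2$ with $\theta>0$. Then $J_g\le J_p/(1+\theta)$, and \eqref{eq:super} gives, for $k\ge1$,
\[
\tfrac\theta4\E\|z_k-z_k'\|_M^2\le\E J_p(z_k,z_k')\le\frac{\|z_0-z_0'\|_M^2}{4(1+\theta)^{k-1}}.
\]
Likewise $\E p(z_{k+1})\le\E g(z_k)+\lambda\le\E p(z_k)/(1+\theta)+\lambda$, which bounds the second moments. We have proved the following.

\begin{theorem}[Controller Synthesis via the Riccati-Like Inequality]\label{thm:main}
Let Assumptions~\ref{as:cost} and~\ref{as:noise} hold and let $M\succ0$. Suppose that $g\in\CM$ satisfies \eqref{eq:ineq} and that $q+g$ is strongly convex. Then $s=g-\Ric g\in\CM$, and:
\begin{enumerate}
\item The law $u_k=\kappa_g(x_k)$ solves Problem~\ref{pb} for the costs $(q+s,r)$ from every $x_0$, with value $\lambda_g+d_{q+s}$. It is given by \eqref{eq:law} if $A$ is invertible and $r$ is strictly convex.
\item Any two closed-loop trajectories driven by the same noise satisfy $x_k-x_k'\to0$ almost surely.
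\item If $q\succeq\theta\|\cdot\|_M^2$ with $\theta>0$, then $\sup_k\E\|x_k\|^2<\infty$ and
\begin{equation}\label{eq:sync}
\E\|x_{k+1}-x_{k+1}'\|_M^2\le\frac{1+1/\theta}{(1+\theta)^k}\|z_0-z_0'\|_M^2.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Discussion on the Controller Synthesis}
Take $g=\|\cdot\|_M^2$, for which $q+g$ is always strongly convex, and let $A$ be invertible. Conjugating \eqref{eq:V} gives
\begin{equation}\label{eq:conj}
V_g^*(A^\top\xi)=p^*(\xi)+r^*(B^\top\xi).
\end{equation}
The identity \eqref{eq:identity} thus says that $V_g=g$. In that case $s=0$ for every noise law, including $w=0$, and \eqref{eq:law} is the controller of \cite{hhg}. So Theorem~\ref{thm:main} contains the main theorem of that paper for i.i.d.\ noise.

The hypothesis is weaker in three ways. First, by Lemma~\ref{lem:basic}, the left side of \eqref{eq:identity} minus the right side need only be convex. Second, \eqref{eq:ineq} involves only the noise average of $V_g$, whose curvature can be much smaller than the peak curvature of $V_g$. Third, $g$ need not be quadratic. The next section uses all three.

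\section{Designing the Cost Functions}

The theorems of this section are proved in the Appendix.

\subsection{Selecting Both $q$ and $r$}
We need near smoothness only along one stabilizing linear feedback.

\begin{assumption}\label{as:design}
There are $K$, $S\succ0$ and $b\ge0$ such that $F=A+BK$ is Schur stable and
\[
J_q(z+Fh,z-Fh)+J_r(u+Kh,u-Kh)\le\|h\|_S^2+b
\]
for all $z,h\in\R^n$ and all $u$ with $r(u)<\infty$. If $b>0$, then $w$ is the sum of an $\mathcal N(0,\Sigma)$ vector with $\Sigma\succ0$ and an independent vector.
\end{assumption}

Suitable $K,S,b$ exist in each of these cases:
\begin{itemize}
\item $(A,B)$ is stabilizable, and $q$ and $r$ are nearly smooth.
\item $A$ is Schur stable, $q$ is nearly smooth, and $r$ is arbitrary (take $K=0$).
\item $B$ has rank $n$, $r$ is nearly smooth, and $q$ is arbitrary (take $F=0$).
\end{itemize}

\begin{theorem}\label{thm:design}
Let Assumptions~\ref{as:cost}--\ref{as:design} hold, and let $M\succ0$ solve
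\begin{equation}\label{eq:lyap}
M=F^\top MF+S+\tfrac54\,b\,\Sigma^{-1},
\end{equation}
where the last term is omitted if $b=0$. Then $\Ric$ maps $\CM$ into itself. In particular, Theorem~\ref{thm:main} applies to $g_0=\|\cdot\|_M^2$, and
\[
\arg\min_u\bigl[r(u)+q(Ax+Bu)+\|Ax+Bu\|_M^2\bigr]
\]
is an optimal feedback for $(q+s,r)$, where $s=g_0-\Ric g_0\in\CM$.
\end{theorem}

The kinks of the costs enter \eqref{eq:lyap} only through the extra weight $\frac54b\Sigma^{-1}$. The control cost is left untouched, and since $s$ is smooth, $q+s$ has the same kinks as $q$. The controller runs without computing $s$.

\subsection{Removing the Correction}
The correction depends on the noise law and need not be small. Iterating $\Ric$ eliminates it.

\begin{theorem}\label{thm:exact}
In the setting of Theorem~\ref{thm:design}, let $q\succeq\theta\|\cdot\|_M^2$ with $\theta>0$. Put
\[
g_j=\Ric^jg_0,\quad\epsilon_j=\frac1{\theta(1+\theta)^j},\quad\Lambda=\operatorname{tr}(MW)+b.
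\]
\begin{enumerate}
\item $\Ric$ has exactly one fixed point $g_\star$ in $\CM$. The law $\kappa_{g_\star}$ solves Problem~\ref{pb} for $(q,r)$ itself and satisfies \eqref{eq:sync}.
\item For all $j$ and $z$,
\[
\|\nabla g_j(z)-\nabla g_\star(z)\|_{M^{-1}}^2\le4(1+\theta)\epsilon_j(\|z\|_M^2+j\Lambda).
\]
\item If $\epsilon_j\le\theta/2$, the cost of the time-invariant law $\kappa_{g_j}$ in Problem~\ref{pb} for $(q,r)$ exceeds the optimum by at most $2\epsilon_j(j+1/\theta)\Lambda$.
\end{enumerate}
\end{theorem}

The rate is read off from the matrix $M$. When $b=0$ it does not depend on the noise law, which may be discrete or degenerate. Evaluating $g_j$ involves $j$ nested expectations, and the depth needed is logarithmic in the reciprocal of the tolerance.

\subsection{What the Identity Allows}
To measure the gain, we determine when \eqref{eq:identity} can hold. For $m=1$, let $\operatorname{cond}(r)$ be the infimum of $\beta/\alpha$ over $0<\alpha\le\beta$ such that $u^2/\beta\preceq r\preceq u^2/\alpha$. It is infinite if there is no such pair. Let $\mu=\prod_i\max\{1,|\lambda_i(A)|\}$ be the Mahler measure of $A$.

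\begin{theorem}\label{thm:reach}
Let $A$ be invertible, let $B$ have full column rank, and consider costs satisfying Assumption~\ref{as:cost}.
\begin{enumerate}
\item Let $M\succ0$ and $Y=A^{-\top}MA^{-1}$. Then \eqref{eq:identity} holds if and only if, for some even closed proper convex $f$,
\begin{align*}
r(u)&=\|Bu\|_Y^2+f(u),\\
q(z)&=z^\top(Y-M)z+f^*(2B^\top Yz).
\end{align*}
Thus $q$ has a matching $r$ exactly when, for some $M\succ0$, $q(z)-z^\top(Y-M)z$ is a convex function of $B^\top Yz$. In particular, $q$ must be a quadratic form on a subspace of dimension $n-m$.
\item Let $m=1$ and $\mu>1$. If $r$ satisfies \eqref{eq:identity} for some $q$ and $M$, then
\[
\operatorname{cond}(r)\le\frac{\mu^2}{\mu^2-1}.
\]
Conversely, if this inequality is strict and $(A,B)$ is stabilizable, such $q$ and $M$ exist.
\end{enumerate}
\end{theorem}

For a single-input plant with a pole at $2$, the identity lets the curvature of $r$ vary by a factor of at most $4/3$. Theorems~\ref{thm:design} and~\ref{thm:exact} impose no bound on this factor.

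\section{Applications}

\subsection{Sparse Control of an Unstable Plant}
Let $m=1$, let $(A,B)$ be stabilizable with $A$ not Schur stable, let $w\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $q=\|\cdot\|_Q^2$ with $Q\succ0$. For $g=\|\cdot\|_M^2$, put
\[
P=Q+M,\quad G=B^\top PB,\quad H=-G^{-1}B^\top PA.
\]
Completing the square gives $\kappa_g(x)=\varphi(Hx)$, where $\varphi(y)=\arg\min_u[r(u)+G(u-y)^2]$ is nondecreasing and $1$-Lipschitz. It also gives
\[
\nabla V_g(x)=2A^\top PAx-2GH^\top\varphi(Hx).
\]
Hence \eqref{eq:ineq} is equivalent to
\begin{equation}\label{eq:mare}
A^\top PA-\nu\,GH^\top H\preceq M,
\end{equation}
where $\nu$ is the infimum of the slopes of $y\mapsto\E\varphi(y+Hw)$.

In this setting \emph{a quadratic $g$ satisfying \eqref{eq:ineq} exists if and only if $r$ is nearly smooth}. Sufficiency is Theorem~\ref{thm:design}. For necessity, \eqref{eq:mare} forces $\nu>0$, since otherwise $A^\top PA\prec P$. Then
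\[
\varphi(y)-\varphi(y')\ge\nu(y-y')-2\E|Hw|\qquad(y\ge y').
\]
The points $(\varphi(y),2G(y-\varphi(y)))$ trace the graph of $\partial r$. So $r$ is finite, and subgradients $\eta,\eta'$ at $u,u'$ satisfy $|\eta-\eta'|\le C(1+|u-u'|)$. The claim follows from $J_r(u,u')\le\frac14(\eta-\eta')(u-u')$.

For $r(u)=\rho|u|$, the map $\varphi$ is the soft threshold at $\tau=\rho/(2G)$, and $1-\nu=\Pr(|Hw|\le\tau)$. Condition \eqref{eq:mare} is then a modified Riccati inequality as in \cite{schenato}, with the dead zone in the role of packet loss. For example, take $A=2$, $B=\Sigma=Q=1$, $\rho=5$ and $M=4$. Then \eqref{eq:mare} reads $\Pr(|w|\le\frac14)\le\frac15$, which holds because $1/(2\sqrt{2\pi})<1/5$. The law
\[
u=-\operatorname{sign}(x)\max\{2|x|-\tfrac12,\,0\}
\]
is therefore optimal for the convex costs $(z^2+s(z),\,5|u|)$. It satisfies \eqref{eq:sync} with $\theta=1/4$, although the origin of the noise-free loop is unstable.

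\subsection{Elastic-Net State Cost}
Let $q(z)=\|z\|_1+\epsilon\|z\|^2$ with $\epsilon>0$. This is not a quadratic form on any line through $0$, so Theorem~\ref{thm:reach} excludes it from \eqref{eq:identity} whenever $m<n$. Now take $r(u)=\|u\|^2$, nondegenerate Gaussian noise and any stabilizing $K$. Since $\|Fh\|_1\le\|Fh\|^2+n/4$, Assumption~\ref{as:design} holds with $b=n/4$ and any $S\succ(1+\epsilon)F^\top F+K^\top K$. Theorems~\ref{thm:design} and~\ref{thm:exact} apply, with $\theta=\epsilon/\lambda_{\max}(M)$.

\subsection{Bounded Inputs}
Let $A$ be Schur stable, let $q=\|\cdot\|_Q^2$ with $Q\succ0$, and let $r(u)$ equal $\|u\|^2$ for $\|u\|_\infty\le t$ and $+\infty$ otherwise. Assumption~\ref{as:design} holds with $K=0$, $b=0$ and any $S\succ A^\top QA$. Theorem~\ref{thm:exact} solves this constrained stochastic LQR problem at a rate that depends on neither $t$ nor the symmetric noise law.

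\section{Conclusion}
The Bregman controller does not need the Riccati-like identity. An inequality suffices, at the price of a smooth convex correction to the state cost. Under Assumption~\ref{as:design} the inequality is solved by a Lyapunov equation, and for strongly convex state costs the correction can be removed geometrically. Our design theorems do not cover hard bounds on all inputs, or superquadratic control costs, when $A$ is not Schur stable.

\appendix

\subsection{Proof of Theorem~\ref{thm:design}}
The first step shows that Gaussian noise turns an additive defect in concavity into a bound on curvature.

\begin{lemma}\label{lem:gauss}
Let $\psi:\R^n\to\R$ be continuous and of polynomial growth, with $\frac12\psi(x+h)+\frac12\psi(x-h)-\psi(x)\le b$ for all $x,h$. If $v\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, then $\Psi(z)=\E\psi(z+v)$ satisfies $\nabla^2\Psi\preceq\frac52b\Sigma^{-1}$.
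\end{lemma}

\begin{proof}
On any segment, $\psi$ is at least its chord minus $2b$, as in \cite{nn}. Indeed, let the chord exceed $\psi$ by a maximal amount $e$ at some point. Apply the hypothesis there, with a step that reaches the nearer endpoint. This gives $e-e/2\le b$.

Fix $h$ with $h^\top\Sigma^{-1}h=1$. Write $v=Zh+v'$, where $Z=h^\top\Sigma^{-1}v$ is standard normal and independent of $v'$. Differentiating the density $\gamma$ of $Z$ twice gives
\[
h^\top\nabla^2\Psi(z)h=\E\bigl[(Z^2-1)\psi(z+v'+Zh)\bigr].
\]
Condition on $v'$. Let $\chi(t)$ be $\psi(z+v'+th)$ minus the affine function of $t$ that makes $\chi(\pm1)=0$. The subtraction does not change the expectation. The chord bound on $[-1,1]$ gives $\chi\ge-2b$ there. For $t>1$, the chord bound on $[-1,t]$, evaluated at $1$, gives $\chi(t)\le b(1+t)$. The case $t<-1$ is symmetric. Now use
\begin{gather*}
\int_{-1}^1(1-t^2)\gamma\,dt=2\gamma(1),\\
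\int_1^\infty(t^2-1)(1+t)\gamma\,dt=3\gamma(1).
\end{gather*}
They yield $\E[(Z^2-1)\chi(Z)]\le10\gamma(1)b\le\frac52b$.
\end{proof}

Let $g\in\CM$, $u=\kappa_g(x)$ and $M'=S+F^\top MF$. The inputs $u\pm Kh$ take the states $x\pm h$ to $Ax+Bu\pm Fh$. Using them in \eqref{eq:V}, together with Assumption~\ref{as:design}, we get
\[
J_{V_g}(x+h,x-h)\le\|h\|_{M'}^2+b.
\]
At $x=0$ this gives
\begin{equation}\label{eq:growth}
0\le V_g\le\|\cdot\|_M^2+b,\qquad\lambda_g\le\operatorname{tr}(MW)+b,
\end{equation}
so $\Ric g$ is finite. Put $\psi=V_g-\|\cdot\|_{M'}^2$. If $b=0$, then $\psi$ is concave, and so is its noise average. If $b>0$, apply Lemma~\ref{lem:gauss} and then average over the remaining part of the noise, to obtain $\E\psi(\cdot+w)\preceq\frac54b\|\cdot\|_{\Sigma^{-1}}^2$. In both cases \eqref{eq:lyap} gives $\Ric g\preceq\|\cdot\|_M^2$, so $\Ric g\in\CM$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}
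For $f,g\in\CM$ and $t\ge0$, put $e=\nabla g(z)-\nabla f(z)$ and
\[
\Gamma^t_{g,f}(z)=\sup_h\bigl[e^\top h-D_f(z+h,z)-t\|h\|_M^2\bigr].
\]
At $t=0$ this is the Bregman divergence of $f^*$ between the two gradients, and it may be infinite. Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:sandwich}
\frac{\|e\|_{M^{-1}}^2}{4(1+\theta)}\le\Gamma^\theta_{g,f}(z)\le\frac{\|e\|_{M^{-1}}^2}{4\theta}\le\frac{\|z\|_M^2}\theta.
\end{equation}

\emph{Step 1: a strict gain.} The function $\chi(h)=\|h\|_M^2-D_f(z+h,z)$ is convex with $\chi(0)=0$. Hence $\chi((1+\theta)h)\ge(1+\theta)\chi(h)$, that is,
\[
\frac{D_f(z+(1+\theta)h,z)}{1+\theta}\le D_f(z+h,z)+\theta\|h\|_M^2.
\]
Testing the supremum in $\Gamma^0$ at $(1+\theta)h$ gives
\begin{equation}\label{eq:gain}
\Gamma^\theta_{g,f}\le\Gamma^0_{g,f}/(1+\theta).
\end{equation}

\emph{Step 2: one application of $\Ric$.} Let $\eta=\nabla V_g(x)$, $u=\kappa_g(x)$ and $z_+=Ax+Bu$. The pair $(x,u)$ minimizes \eqref{eq:joint}. Split $p$ into the convex part $q-\theta\|\cdot\|_M^2$ and the differentiable part $g+\theta\|\cdot\|_M^2$. By first-order optimality, $(x,u)$ remains a minimizer when the latter is linearized at $z_+$. So for all $x',u'$, with $z'=Ax'+Bu'$,
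\begin{multline*}
r(u)+q(z_+)+\eta^\top(x'-x)\le r(u')+q(z')\\
+\nabla g(z_+)^\top(z'-z_+)-\theta\|z'-z_+\|_M^2.
\end{multline*}
Choose $u'=\kappa_f(x')$, so that $r(u')+q(z')=V_f(x')-f(z')$. Adding $f(z_+)$ to both sides yields
\begin{multline}\label{eq:three}
r(u)+q(z_+)+f(z_+)-V_f(x')\\
+\eta^\top(x'-x)\le\Gamma^\theta_{g,f}(z_+).
\end{multline}
The first three terms sum to at least $V_f(x)$. Set $x=z+w$ and $x'=z+h+w$. By \eqref{eq:growth}, $\eta$ grows at most linearly and is integrable. Its mean is a subgradient of the differentiable function $\Ric g$ at $z$, so $\E\eta=\nabla\Ric g(z)$. Taking expectations and then the supremum over $h$ gives $\Gamma^0_{\Ric g,\Ric f}(z)\le\E\Gamma^\theta_{g,f}(z_+)$. With \eqref{eq:gain}, we obtain the contraction
\begin{equation}\label{eq:contract}
\Gamma^\theta_{\Ric g,\Ric f}(z)\le\frac1{1+\theta}\,\E\,\Gamma^\theta_{g,f}(z_+).
\end{equation}

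\emph{Step 3: iteration.} For every $f\in\CM$,
\begin{equation}\label{eq:iter}
\Gamma^\theta_{g_j,\Ric^jf}(z)\le\epsilon_j\bigl(g_j(z)+j\Lambda\bigr).
\end{equation}
For $j=0$ this is \eqref{eq:sandwich}. The induction step follows from \eqref{eq:contract} and
\[
\E g_j(z_+)\le\E V_{g_j}(z+w)\le g_{j+1}(z)+\Lambda.
\]
Take $f=g_i$ in \eqref{eq:iter}, and use \eqref{eq:sandwich} and $g_j\le\|\cdot\|_M^2$. The gradients $\nabla g_j$ are then locally uniformly Cauchy, so $g_j$ converges locally uniformly to some $g_\star\in\CM$.

For fixed $x$ and every $g\in\CM$, the optimal $z$ in \eqref{eq:V} satisfies $\theta\|z\|_M^2\le\|x\|_M^2+b$. Hence $V_{g_j}\to V_{g_\star}$ pointwise, and dominated convergence with \eqref{eq:growth} gives $\Ric g_\star=g_\star$. If $f\in\CM$ is any fixed point, \eqref{eq:iter} shows that $\nabla g_j\to\nabla f$, so $f=g_\star$. Theorem~\ref{thm:main} with $s=0$ completes part~1. Part~2 follows from \eqref{eq:sandwich} and \eqref{eq:iter} with $f=g_\star$.

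\emph{Step 4: cost of an iterate.} Run $u_k=\kappa_{g_j}(x_k)$ and let $c_k=q(z_k)+r(u_k)$. Apply \eqref{eq:three} with $g=g_j$, $f=g_\star$ and $x'=x=x_k$. By \eqref{eq:iter} and $\|z_k\|_M^2\le c_k/\theta$,
\begin{multline*}
(1-\epsilon_j/\theta)c_k+\E[V_{g_\star}(x_{k+1})\mid\mathcal F_k]\\
\le V_{g_\star}(x_k)+\lambda_{g_\star}+j\epsilon_j\Lambda.
\end{multline*}
The long-run average of $\E c_k$ is thus at most $(\lambda_{g_\star}+j\epsilon_j\Lambda)/(1-\epsilon_j/\theta)$. Part~3 follows from $\lambda_{g_\star}\le\Lambda$ and $\epsilon_j\le\theta/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:reach}}
\emph{Part 1.} Suppose \eqref{eq:identity} holds. Its right side is $\frac14\|\xi\|_{Y^{-1}}^2$. Both terms on its left are nonnegative, hence finite. Therefore
\begin{align*}
p(z)&=\sup_\xi\bigl[z^\top\xi-\tfrac14\|\xi\|_{Y^{-1}}^2+r^*(B^\top\xi)\bigr]\\
&=\sup_u\bigl[\|z+Bu\|_Y^2-r(u)\bigr].
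\end{align*}
This equals $\|z\|_Y^2+f^*(2B^\top Yz)$ for $f(u)=r(u)-\|Bu\|_Y^2$. Since $B^\top$ is onto, the same computation gives $r(u)=\sup_z[\|z+Bu\|_Y^2-p(z)]$. So $f$ is a supremum of affine functions, and it is closed and convex.

Conversely, suppose the two formulas hold. For $z=y+Bu$,
\begin{multline*}
r(u)+p(z)-\|y\|_Y^2\\
=f(u)+f^*(-2B^\top Yz)+2u^\top B^\top Yz\ge0.
\end{multline*}
Equality holds when $-2B^\top Yz\in\partial f(u)$, as it does at the minimizer of $f(u)+\|y+Bu\|_Y^2$. Taking $y=Ax$ gives $V_g=g$ for $g=\|\cdot\|_M^2$, which is \eqref{eq:identity} by \eqref{eq:conj}. The remaining assertions follow by reading off $f^*$ from $q$, and by restricting $q$ to $\ker B^\top Y$.

\emph{Part 2, necessity.} Put $X=M^{-1}$. By Lemma~\ref{lem:basic}, $0\preceq p^*\preceq\frac14\|\cdot\|_X^2$. Let $\alpha\ge0$ be the largest and $\beta$ the smallest constant with $\alpha t^2/4\preceq r^*\preceq\beta t^2/4$. Restricting \eqref{eq:identity} to lines through $0$ shows that $\beta<\infty$ and
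\[
\beta BB^\top\preceq AXA^\top\preceq X+\alpha BB^\top.
\]
Choose a real $U$ of full row rank with $UA=A_uU$, where $A_u$ carries the eigenvalues outside the unit circle. Put $X_u=UXU^\top$, $Z=A_uX_uA_u^\top$, $v=UB$ and $\sigma=v^\top Z^{-1}v$. Then $\beta\sigma\le1$ and $X_u\succeq Z-\alpha vv^\top\succeq0$. Taking determinants gives $1\ge\mu^2(1-\alpha\sigma)$. Hence $\alpha>0$ and $\alpha/\beta\ge\alpha\sigma\ge1-\mu^{-2}$. Finally, $\operatorname{cond}(r)\le\beta/\alpha$ by Lemma~\ref{lem:basic}.

\emph{Part 2, sufficiency.} Choose $\alpha,\beta$ with $u^2/\beta\preceq r\preceq u^2/\alpha$ and $\alpha/\beta>1-\mu^{-2}$. Let $P$ be the stabilizing solution of the LQR Riccati equation with weights $\delta I$ and $1/\alpha$, where $\delta>0$. Put
\[
M=P-\delta I=A^\top(P^{-1}+\alpha BB^\top)^{-1}A\succ0
\]
and $\omega=1+\alpha B^\top PB$. Let $A_c$ be the LQR closed-loop matrix. The return difference identity \cite{aw} states that, for $|\zeta|=1$,
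\begin{multline*}
\omega|\det(\zeta I-A_c)|^2=|\det(\zeta I-A)|^2\\
+\alpha\delta\|\operatorname{adj}(\zeta I-A)B\|^2.
\end{multline*}
Average the logarithm over the unit circle. Since $A_c$ is Schur stable, Jensen's formula and monotone convergence give $\omega\to\mu^2$ as $\delta\downarrow0$. For small $\delta$, therefore,
\[
\beta B^\top(AM^{-1}A^\top)^{-1}B=\frac\beta\alpha\Bigl(1-\frac1\omega\Bigr)<1.
\]
It follows that $\pi(\xi)=\frac14\xi^\top AM^{-1}A^\top\xi-r^*(B^\top\xi)$ is strongly convex. Also $\pi\preceq\frac14\|\cdot\|_{P^{-1}}^2$, because $r^*\succeq\alpha t^2/4$. By Lemma~\ref{lem:basic}, $p=\pi^*$ is finite and $p\succeq\|\cdot\|_P^2$. Thus $q=p-\|\cdot\|_M^2\succeq\delta\|\cdot\|^2$ satisfies Assumption~\ref{as:cost} and \eqref{eq:identity}. \hfill$\square$

\end{document}
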